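\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}_c}
\newcommand{\wA}{\widehat{A}_N^{(M)}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Eigenvalue approximation for band-limited kernel random matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a bounded symmetric kernel whose sections lie in the Paley--Wiener space $\Bc$, and let $X_1,\dots,X_N$ be i.i.d.\ points of $[-1,1]$. Jebalia and Souabni compare the eigenvalues of the matrix $(f(X_i,X_j))$ with those of its Legendre truncation of order $M>ec/2$. We give a short proof of their theorem. The error is bounded deterministically by a sum of $N$ terms, each depending on one sample point, and Hoeffding's inequality does the rest. For uniform sampling this gives a tail bound for all $c$ and $N$, with a variance parameter linear in $N$ instead of quadratic. If also $c\ge1$ and $N\ge M^4$, we obtain their bound with its exact constants, in two-sided form and at all deviation levels at once. For small $c$ or a general law, examples show that their statement can be true only because its probability bound becomes negative.
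\end{abstract}

\section{Introduction}

A real symmetric kernel $f$ and i.i.d.\ points $X_1,\dots,X_N$ of $I=[-1,1]$ define the random matrix
$$A_N(i,j)=f(X_i,X_j),\qquad 1\le i,j\le N.$$
Such matrices are the Gram matrices of kernel methods in statistics \cite{Braun}. The sinc kernel, in one or three dimensions, also arises from random discretizations of the Fourier transform \cite{BK} and from wave scattering by random clouds of points \cite{ACFV,SG}. Three ways of studying the spectrum for large $N$ are relevant here.

The first compares $A_N/N$ with the integral operator of kernel $f$. Koltchinskii and Gin\'e \cite{KG} proved convergence of the spectra. Braun \cite{Braun} and Araya Valdivia \cite{Araya} obtained bounds for individual eigenvalues by truncating the eigenfunction expansion of $f$, and Bonami and Karoui \cite{BK} treated the sinc kernel.

The second, advocated by Belkin \cite{Belkin}, uses approximation theory to get bounds that hold for every position of the points.

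The third, proposed by Skipetrov and Goetschy \cite{SG}, replaces $A_N$ by a product $\wA=HT_MH^T$ built from a fixed basis. Jebalia and Souabni \cite{JS} applied it to kernels of bandwidth $c$, using the first $M$ Legendre polynomials. Their main result \cite[Theorem 2.7]{JS} reads as follows. Let $q=ec/(2M)<1$ and $B=\|f\|_\infty$. For each $\eps>0$ there is $N_\eps$ such that, for $N>N_\eps$,
\begin{equation}\label{JS}
|\lambda_j(A_N)|\le \eps+E+|\lambda_j(\wA)|,\qquad 1\le j\le N,
\end{equation}
with probability at least $1-2\exp(-2\eps^2/D)$, where
\begin{equation}\label{ED}
\begin{aligned}
E&=N(M+1)\,\frac{2\sqrt\pi\,e^{-3/2}}{\sqrt3\,c}\,
\frac{q^{M+3/2}}{\sqrt{1-q^2}}\,\|f\|_{L^2(I^2)},\\
D&=\frac{64\pi B^2}{3e^3c^2}\,q^{2M+3}
\left[\frac{(M+1)(2N-1)}{1-q}\right]^2 .
\end{aligned}
\end{equation}
Their argument is the only one we know of. It imports a decay estimate for Legendre coefficients, bounds the remainder of the expansion in $L^2$, and estimates the mean of $\|A_N-\wA\|_{HS}$. It then bounds the remainder again, pointwise, to check the hypotheses of McDiarmid's inequality entry by entry.

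In this note one deterministic inequality replaces both the estimate of the mean and the bounded-difference analysis. Proposition~\ref{dom} shows that $\|A_N-\wA\|$ is at most an explicit multiple of $\sum_iW(X_i)$, for a bounded function $W$ of one variable. Beyond basic facts on Legendre polynomials, we quote only the classical inequalities of Bernstein, Weyl and Hoeffding. No estimate of \cite{JS} is used.

The quantifiers in \eqref{JS} need care. Since $D$ grows like $N^2$, the probability bound is negative for fixed $\eps$ and large $N$. To give the statement content, the threshold on $N$ should not depend on $\eps$. We prove this stronger form for the uniform law and $c\ge1$, with threshold $M^4$ and without the term $E$ (Theorem~\ref{main}). The uniform law is implicit in \cite[Lemma 2.4]{JS}, where expectations are computed as Lebesgue integrals. For $c<1$ we prove the stronger form with $D/c$ in place of $D$. With the constants \eqref{ED} it is false for small $c$, and also for general laws (Remark~\ref{limits}).

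Several ingredients are known. Truncation followed by Weyl's inequality is used in \cite{Braun,JS}, and we split the remainder in two as in \cite[Proposition 2.2]{JS}. Super-exponential decay of the Legendre coefficients of band-limited functions was proved by Jaming, Karoui and Spektor \cite{JKS}; we rederive it by the classical integration by parts in Rodrigues' formula. Proposition~\ref{dom} is modelled on the bound of a positive semi-definite remainder by its trace (cf.\ \cite{Braun}). Our remainder is indefinite in general, so we use instead the elementary inequality behind the factorization formula for the trace norm \cite{SRJ}.

\section{General Approach}

\subsection{Approximation model}

Let $P_k(x)=\frac1{2^kk!}\frac{d^k}{dx^k}(x^2-1)^k$ be the Legendre polynomials. They satisfy $|P_k|\le P_k(1)=1$ on $I$, and the functions $\phi_k=\sqrt{k+1/2}\,P_k$ form an orthonormal basis of $L^2(I)$. The Legendre series of a function $g$ is
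$$\sum_{k\ge0}a_k(g)P_k,\qquad a_k(g)=\Big(k+\frac12\Big)\int_I gP_k .$$
We write $\Pi g=\sum_{k<M}a_k(g)P_k$ for the orthogonal projection onto polynomials of degree less than $M$.

\begin{definition}[\cite{JS}]
The estimator of $A_N$ is $\wA=HT_MH^T$, where for $1\le i\le N$ and $1\le m,n\le M$,
$$H(i,m)=\phi_{m-1}(X_i),\qquad
T_M(m,n)=\iint_{I^2}f(x,y)\phi_{m-1}(x)\phi_{n-1}(y)\,dx\,dy .$$
Equivalently, $\wA(i,j)=(\Pi_x\Pi_yf)(X_i,X_j)$, where the subscript names the variable on which $\Pi$ acts.
\end{definition}

Eigenvalues are listed in non-increasing order, and $\|\cdot\|$ is the operator norm. Both matrices are symmetric, so Weyl's inequality \cite[Corollary III.2.6]{Bhatia} gives
\begin{equation}\label{weyl}
\Delta_N:=\max_{1\le j\le N}\big|\lambda_j(A_N)-\lambda_j(\wA)\big|\le\|A_N-\wA\| .
\end{equation}

\subsection{Band-limited kernels and approximation of the eigenvalues with high probability}

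Let $c>0$. The space $\Bc$ consists of the functions of $L^2(\R)$ whose Fourier transform vanishes outside $[-c,c]$. They are smooth and bounded, and they obey Bernstein's inequality \cite[Chapter 11]{Boas}:
$$\|g^{(k)}\|_{L^\infty(\R)}\le c^k\|g\|_{L^\infty(\R)}.$$
As in \cite{JS}, we assume that $f$ is real and symmetric, that $f(\cdot,y)\in\Bc$ for every $y\in I$, and that $0<B=\|f\|_\infty<\infty$. The supremum is global; we use it through the bound $|f|\le B$ on $\R\times I$. Fix an integer $M>ec/2$ and put
$$q=\frac{ec}{2M}<1,\qquad \eta=\frac{B\,q^M}{2\sqrt M\,(1-q)} .$$

\begin{lemma}\label{coef}
If $g\in\Bc$ and $k\ge M$, then $|a_k(g)|\le q^k\|g\|_{L^\infty(\R)}$.
\end{lemma}

\begin{proof}
For any smooth $g$, integrating by parts $k$ times gives
\begin{equation}\label{rod}
a_k(g)=\int_I g^{(k)}w_k,\qquad w_k(x)=\frac{k+1/2}{2^kk!}(1-x^2)^k\ge0 .
\end{equation}
The choice $g=P_k$ shows that $\int_Iw_k=1/(2k-1)!!$. By concavity of the logarithm,
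$$\log(2k-1)!!=\sum_{j=1}^k\log(2j-1)\ge\int_0^k\log(2t)\,dt=k\log\frac{2k}e .$$
Bernstein's inequality now gives $|a_k(g)|\le\big(\frac{ec}{2k}\big)^k\|g\|_{L^\infty(\R)}$.
\end{proof}

In particular, the Legendre series of $g\in\Bc$ converges to $g$ uniformly on $I$. The next statement is the main step, and it involves no probability.

\begin{proposition}\label{dom}
There is a continuous function $W:I\to[0,(M+1)^2]$ with $\frac12\int_IW\le3$ such that, for every $N$ and all points $X_1,\dots,X_N\in I$,
$$\|A_N-\wA\|\le\eta\sum_{i=1}^NW(X_i).$$
\end{proposition}

\begin{proof}
For $k\ge M$ and $y\in I$ write $a_k(f(\cdot,y))=Bq^kh_k(y)$, and let $g_k=\Pi h_k$. The function $h_k$ is continuous by dominated convergence, and $|h_k|\le1$ by Lemma~\ref{coef}. Since $f$ is symmetric,
\begin{align*}
f-\Pi_x\Pi_yf&=(f-\Pi_xf)+\Pi_x(f-\Pi_yf)\\
&=B\sum_{k\ge M}q^k\big[P_k(x)h_k(y)+g_k(x)P_k(y)\big],
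\end{align*}
uniformly on $I^2$. Evaluated at the points $(X_i,X_j)$, each product on the right becomes a matrix $uv^T$ or its transpose, where $u=(P_k(X_i))_i$. With $|\cdot|$ the Euclidean norm,
$$\|uv^T\|=|u|\,|v|\le\frac{M|u|^2+|v|^2}{2\sqrt M}.$$
Adding these bounds gives the stated inequality, with
$$W=(1-q)\sum_{k\ge M}q^{k-M}\big(2MP_k^2+h_k^2+g_k^2\big).$$

The weights $(1-q)q^{k-M}$ add up to $1$, so it suffices to bound the three terms in the last bracket. Each has mean at most $1$ over $I$, because $\frac12\int_IP_k^2=\frac1{2k+1}$ and $\int_Ig_k^2\le\int_Ih_k^2\le2$. Pointwise, the first two are at most $2M$ and $1$. For the third, the Cauchy--Schwarz and Bessel inequalities give
$$g_k^2\le\Big(\int_Ih_k^2\Big)\sum_{l<M}\phi_l^2\le\sum_{l<M}(2l+1)=M^2 .$$
Hence $\frac12\int_IW\le3$ and $W\le(M+1)^2$.
\end{proof}

Only a sum of independent bounded variables remains to be controlled.

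\medskip\noindent
\textbf{Hoeffding's inequality} \cite{Hoeffding}. If $Y_1,\dots,Y_N$ are independent with values in $[0,L]$, then for every $t>0$,
$$\PP\Big(\sum_{i=1}^N(Y_i-\E Y_i)>t\Big)\le\exp\Big(-\frac{2t^2}{NL^2}\Big).$$

\begin{theorem}\label{main}
Let $f$ and $M>ec/2$ be as above, and let $E$ and $D$ be given by \eqref{ED}.
\begin{enumerate}
\item[(i)] If the $X_i$ are uniform on $I$, then for all $N\ge1$ and $t>0$,
$$\PP\big(\Delta_N>3N\eta+t\big)\le\exp\Big(-\frac{2t^2}{N(M+1)^4\eta^2}\Big).$$
\item[(ii)] If the $X_i$ are uniform on $I$ and $c\ge1$, then for all $N\ge M^4$ and all $\eps>0$,
$$\PP(\Delta_N>\eps)\le2\exp(-2\eps^2/D).$$
For $c<1$ the same holds with $D/c$ in place of $D$.
\item[(iii)] For any law on $I$, any $c>0$ and any $\eps>0$, there is $N_\eps$ such that \eqref{JS} holds with probability at least $1-2\exp(-2\eps^2/D)$ for all $N>N_\eps$. For the uniform law and $c\ge1$, one can take $N_\eps=M^4$.
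\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine \eqref{weyl}, Proposition~\ref{dom} and Hoeffding's inequality for $Y_i=\eta W(X_i)$.

(ii) This is a comparison of constants. Substituting $q^3=e^3c^3/(8M^3)$ and the value of $\eta$ in \eqref{ED} gives
\begin{equation}\label{D}
D=\frac{32\pi}{3}\,c\,\eta^2\left[\frac{(M+1)(2N-1)}{M}\right]^2 .
\end{equation}
The bracket is at least $2N$ when $N\ge M$. Therefore $D_*:=D/\min(1,c)\ge128N^2\eta^2$.

If $\eps\le6N\eta$, then $2\exp(-2\eps^2/D_*)\ge2e^{-9/16}>1$ and there is nothing to prove. If $\eps>6N\eta$, part (i) with $t=\eps/2$ gives
$$\PP(\Delta_N>\eps)\le\exp\Big(-\frac{2\eps^2}{4N(M+1)^4\eta^2}\Big)\le\exp\Big(-\frac{2\eps^2}{D_*}\Big),$$
because $4(M+1)^4\le64M^4\le64N$.

(iii) The event $\Delta_N\le\eps$ implies \eqref{JS}, so (ii) settles the uniform law with $c\ge1$. In the other cases, \eqref{D} shows that $D\to\infty$ with $N$. The required lower bound on the probability is then negative for large $N$, and holds trivially.
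\end{proof}

Part (iii) is \cite[Theorem 2.7]{JS} as stated there. The following examples are not needed for its proof. They show that the trivial last step cannot in general be replaced by a meaningful estimate with the same constants.

\begin{remark}\label{limits}
Since $\|f\|_{L^2(I^2)}\le2B$, we have $E\le\frac12\sqrt D$, and \eqref{D} gives $\sqrt D\le24\sqrt c\,N\eta$. So whenever $\eps\le\sqrt D$, inequality \eqref{JS} implies
\begin{equation}\label{test}
|\lambda_1(A_N)|-|\lambda_1(\wA)|\le36\sqrt c\,N\eta .
\end{equation}
In each example below, \eqref{test} almost surely fails for all large $N$. The probability of \eqref{JS} therefore tends to $0$ for each fixed $\eps$. It also tends to $0$ for $\eps=\sqrt D$, where a threshold independent of $\eps$ would make it at least $1-2e^{-2}$.
\begin{enumerate}
\item \emph{Small bandwidth.} Take the uniform law, $M=1$, and
$$f(x,y)=c(x+y)s(x)s(y),\qquad s(x)=\Big(\frac{\sin(cx/2)}{cx/2}\Big)^2 .$$
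The sections of $f$ lie in $\Bc$, and $B\le4$. As $f(-x,-y)=-f(x,y)$, we have $\wA=0$. On $I^2$, $f(x,y)=c(x+y)+O(c^3)$. The largest eigenvalue of the matrix $(X_i+X_j)$ is $\sum_iX_i+(N\sum_iX_i^2)^{1/2}$. Hence, almost surely,
$$\liminf_{N\to\infty}\lambda_1(A_N)/N\ge c/\sqrt3-O(c^3).$$
Since $\sqrt c\,\eta=O(c^{3/2})$, this contradicts \eqref{test} when $c$ is small.

\item \emph{General laws.} Let $c=1$, let every $X_i$ equal $1$, and let $M$ be a multiple of $4$. Put $\gamma=1/(2M-1)!!$. By \eqref{rod},
$$\gamma\cos1\le a_M(\cos)\le\gamma,\qquad\sum_{k>M}|a_k(\cos)|\le\frac{\gamma}{2M}\le\frac\gamma8 .$$
Thus $g=\cos$ satisfies $g(1)>1/2$ and $\gamma/3<g(1)-\Pi g(1)<2\gamma$. For small $\delta>0$, so does $g(x)=\cos((1-\delta)x)\frac{\sin\delta x}{\delta x}$, which belongs to $\mathcal B_1$. For $f(x,y)=g(x)g(y)$ we get $B=1$ and
$$|\lambda_1(A_N)|-|\lambda_1(\wA)|=N\big[g(1)^2-(\Pi g(1))^2\big]\ge N\gamma/6 .$$
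Stirling's formula gives $\gamma\sim q^M/\sqrt2$, while $\eta\sim q^M/(2\sqrt M)$. So \eqref{test} fails for large $M$. In particular, no bound that ignores the position of the points can give Theorem~\ref{main}(ii).

\item \emph{The supremum $B$ cannot be taken over $I^2$ only.} Take the uniform law and $f(x,y)=g(x)g(y)$, where $g(x)=P_M(x)\big(\frac{\sin\delta x}{\delta x}\big)^{M+1}$ and $0<(M+1)\delta\le c$. Then $g\in\Bc$ and $|f|\le1$ on $I^2$. The left side of \eqref{test}, divided by $N$, tends almost surely to $\frac12\int_I\big(g^2-(\Pi g)^2\big)$. For small $\delta$ this is close to $1/(2M+1)$. For large $M$ it exceeds the value of $36\sqrt c\,\eta$ computed with $B=1$.
\end{enumerate}
\end{remark}

\section{The sinc kernel case}

Consider now
$$f(x,y)=\frac{\sin c(x-y)}{c(x-y)}=\frac1{2c}\int_{-c}^{c}e^{it(x-y)}\,dt .$$
The integral shows that the sections of $f$ lie in $\Bc$, that $B=1$, and that $A_N$ is positive semi-definite.

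\begin{corollary}
Let the $X_i$ be uniform on $I$, and let $c>0$, $M\ge ec$ and $N\ge1$. With probability at least $1-\exp(-2N/(M+1)^4)$,
$$\frac{\Delta_N}{N}\le\frac{2^{2-M}}{\sqrt M},
\qquad\text{and}\qquad
0\le\frac{\lambda_j(A_N)}{N}\le\frac{2^{2-M}}{\sqrt M}\quad\text{for }M<j\le N .$$
\end{corollary}

\begin{proof}
Here $q\le1/2$, so $\eta\le2^{-M}/\sqrt M$. The first bound is Theorem~\ref{main}(i) with $t=N\eta$. The second follows because $\wA$ has rank at most $M$, so that $\lambda_j(\wA)\le0$ for $j>M$.
\end{proof}

\section{Conclusion}

The Legendre remainder of a band-limited kernel matrix is a geometrically weighted series of rank-one matrices, and its norm is therefore bounded by a sum of independent variables. For uniform sampling and $c\ge1$, this gives the bound of Jebalia and Souabni in two-sided form for all $N\ge M^4$. For uniform sampling and any fixed $c$ and $M>ec/2$, it gives $\Delta_N\le4N\eta$ outside an event whose probability is exponentially small in $N$. The separate results of \cite[Section 3]{JS} on the prolate and Hermite bases are not considered here.

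\end{document}
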